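# Sampling a Lipschitz Tilt of a Gaussian Takes $\Theta(Ge^{G^2/8})$ Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian posteriors, regularized exponential mechanisms and reward-tilted generative models often have a density proportional to $e^{h}$ with respect to a Gaussian. When $h$ is $G$-Lipschitz but not concave, the standard methods need about $e^{G^2/2}$ evaluations of $h$ in the worst case, and the optimal cost has been unknown. We show that in high dimension it is $\Theta(Ge^{G^2/8})$, up to absolute constants, both for sampling and for estimating the normalizing constant. The upper bound is dimension-free and uses only function values. The lower bound holds for all adaptive algorithms, with derivatives of any order. We also find the exact exponent for every concave modulus of continuity, and we show that the factor $e^{\Theta(LR^2)}$ in nonconvex Langevin theory is necessary for every algorithm.

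---

Many procedures in machine learning obtain a distribution by reweighting a Gaussian. Writing $\gamma=\mathcal N(0,I_d)$, the task is to sample from

$$
\pi_h(dx)=\frac{e^{h(x)}}{Z_h}\,\gamma(dx),\qquad Z_h=\int e^h\,d\gamma .
$$

The function $h$ is a log-likelihood in Bayesian inverse problems [1, 2], a negative loss in private learning [3], and a reward composed with a generator when a generative model is steered through its latent noise. Evaluating $h$ is usually the main expense, and $d$ is large. A basic assumption under which the cost does not grow with $d$ is that $h$ is $G$-Lipschitz.

If $h$ is also concave, a number of evaluations polynomial in $G$ is enough [3]. Without concavity, the available guarantees are exponential in $G^2$, whether they come from perturbation of functional inequalities [4], transport maps [5], reflection coupling [6] or importance sampling [7]. To our knowledge the best exponent is $G^2/2$. It cannot be improved for the Langevin diffusion or for importance sampling. Lower bounds that cover all algorithms are known for other classes of non-log-concave targets [8, 9, 10, 11], but they do not determine the dependence on $G$. It has therefore remained open whether the classical methods are optimal here, and what the optimal cost is.

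We settle this question. For $d\ge G^4$ and constant accuracy, $\Theta(Ge^{G^2/8})$ queries are necessary and sufficient. Up to a polynomial factor, this is the fourth root of the previous bound. The algorithm is simple: it runs a standard Metropolis chain on a balanced mixture of the prior and the posterior.

The analysis rests on a Poincaré inequality for this mixture, which we prove by Gaussian rearrangement. We transfer the inequality to the discrete chain at no cost in dimension, and we find the mixture weight by annealing. The lower bound hides most of the posterior mass in a large ball that no query is likely to hit.

## 1 Fast Mixing of the Prior–Posterior Mixture

For a number $\hat z$, put $\psi=\ln(1+e^{h-\hat z})$. The measure $\nu\propto e^{\psi}\gamma$ is a mixture of $\gamma$ and $\pi_h$, and it is balanced when $\hat z$ is close to $\ln Z_h$. Draw $x\sim\nu$ and *mark* it with probability $1-e^{-\psi(x)}$. Conditioned on being marked, $x$ has law $\pi_h$, and the odds of being marked are $Z_he^{-\hat z}$. The marks thus provide both posterior samples and a correction to $\hat z$.

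> **Algorithm 1: Lazy preconditioned Crank–Nicolson (pCN) chain [1]**
>
> Input: $\psi\ge0$, a correlation $\rho$, and a length $n$.
>
> 1. Draw $x\sim\gamma$.
> 2. Repeat $n$ times: draw $\xi\sim\gamma$, set $x'=\rho x+\sqrt{1-\rho^2}\,\xi$, and move to $x'$ with probability $\frac12\min\{1,e^{\psi(x')-\psi(x)}\}$.
> 3. Return $x$, marked with probability $1-e^{-\psi(x)}$.

> **Algorithm 2: Mixture sampler** (parameters are given in Appendix B.3)
>
> 1. Subtract from $h$ the median of its values at several draws from $\gamma$. Set $\hat z=0$.
> 2. For $\beta=1/M,2/M,\dots,1$: run Algorithm 1 several times with $\psi=\ln(1+e^{\beta h-\hat z})$. Let $\hat p$ be the marked fraction, clipped to $[0.05,0.95]$. Add $\ln\frac{\hat p}{1-\hat p}$ to $\hat z$.
> 3. Run Algorithm 1 several times with $\psi=\ln(1+e^{h-\hat z})$. Return the first marked output, or $0$ if there is none.

Sampling from a mixture of an easy and a hard distribution is an old device. It appears in umbrella sampling [12, 13], in defensive importance sampling [14], and in the arithmetic annealing path [15]. What is new here is its worst-case guarantee and the proof that this guarantee is optimal. Throughout, $c$ and $C$ denote positive absolute constants.

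**Theorem 1 (Upper bound).** *Let $h$ be $G$-Lipschitz with $G\ge2$, and let $0<\epsilon\le1/4$. In every dimension, Algorithm 2 makes at most*

$$
C\,G\,e^{G^2/8}\ln^3(1/\epsilon)
$$

*evaluations of $h$, and its output is within $\epsilon$ of $\pi_h$ in total variation. With probability at least $1-\epsilon$ it also finds $Z_h$ within a factor of $2$. It uses $O(d)$ arithmetic operations and scalar random draws per evaluation.*

Two examples show why the classical methods are slower. For $h(x)=Gx_1$, the event $\{x_1\ge G\}$ has posterior probability $1/2$ and prior probability at most $e^{-G^2/2}$. Any method that returns one of $N$ prior draws, such as importance resampling or best-of-$N$ selection, therefore needs $N\ge ce^{G^2/2}$. For $h(x)=G|x_1|$, the test function obtained by clipping $Gx_1$ to $[-1,1]$ shows that the Poincaré constant of $\pi_h$ is at least $ce^{G^2/2}/G$. This constant is the relaxation time of the Langevin diffusion.

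The mixture behaves better because its density with respect to $\gamma$ is bounded below.

**Proposition 1.** *Let $\psi\ge0$ be $G$-Lipschitz with $G\ge1$. Let $K=\int e^\psi d\gamma$ and $\nu=e^\psi\gamma/K$. For every bounded Lipschitz $g$,*

$$
\operatorname{Var}_\nu(g)\le CK\,\frac{e^{G^2/8}}{G}\int|\nabla g|^2\,d\nu .
$$

The proof splits $g$ at a level whose superlevel set has Gaussian measure about $e^{-t^2/2}$. Below that level, the bound $\psi\ge0$ lets us work with $\gamma$ alone, at a cost of $e^{t^2/2}$. Above it, we show that the worst case is a half-space with a linear tilt, at a cost of $e^{(G-t)^2/2}$. The two costs agree at $t=G/2$. The second step uses Ehrhard's rearrangement [16]. It is a Gaussian counterpart of the Faber–Krahn inequality with drift of Hamel, Nadirashvili and Russ [17]. Appendix B contains the proof, followed by the discretization and the annealing argument.

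Theorem 1 extends to any prior that is the image of $\gamma$ under a known $\lambda$-Lipschitz map. One applies the algorithm to the composition of $h$ with the map, which replaces $G$ by $\lambda G$. By Caffarelli's contraction theorem [18], every $m$-strongly log-concave prior is such an image, with $\lambda=m^{-1/2}$. The exponent for the number of likelihood queries is then $G^2/(8m)$, although the map itself may be costly to compute.

## 2 A Matching Lower Bound for All Algorithms

We allow an algorithm to be randomized and adaptive, with unlimited computation. A query at $x$ returns the germ of $h$ at $x$, and hence its value and all derivatives that exist there. We say that an algorithm *samples* a class of targets if its output is within $1/4$ in total variation of each target in the class. It *normalizes* the class if, for each target, it finds $Z_h$ within a factor of $2$ with probability at least $3/4$.

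**Theorem 2 (Lower bound).** *Let $G\ge C$ and $d\ge20G^2$. Any algorithm that samples or normalizes the class of $G$-Lipschitz functions $h$ on $\mathbb R^d$ needs at least*

$$
c\,G\exp\Big(\frac{G^2}{8}-\frac{G^4}{d}\Big)
$$

*queries.*

Together, Theorems 1 and 2 give the complexity $\Theta(Ge^{G^2/8})$ for $d\ge G^4$. They give the exponent $(1+o(1))G^2/8$ whenever $G$ and $d/G^2$ tend to infinity.

The construction starts from the ramp $h(x)=G(\langle v,x\rangle-t)_+$, where $v$ is an unknown unit vector. For $t$ slightly below $G/2$, most of the posterior mass lies on the ramp. A draw from the prior lands there with probability of order $e^{-G^2/8}/G$.

**Why Can't Distant Queries Reveal the Hidden Direction?** For the ramp they can, since a very distant random point lies on it with probability close to $1/2$. We therefore replace the half-space by a ball of radius about $d/t$. Where the posterior puts its mass, the depth inside this ball is essentially $\langle v,x\rangle-t$. Yet the ball lies in a cone whose relative solid angle is $O(e^{-t^2/2}/t)$, so queries at every distance from the origin are unlikely to hit it.

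Hiding a well in a randomly placed ball is the technique used by Ma et al. [19] for optimization and by He and Zhang [9] for sampling. Those arguments count disjoint balls, whereas ours uses overlapping balls whose radius grows with $d$. The proof is in Appendix C.

## 3 Other Function Classes: Moduli of Continuity and Convexity at Large Distances

The number $1/8$ is one case of a general formula. Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\omega(0)=0$ and possibly a jump at zero. Define

$$
\tau=\sup_{r>0}\big(\sqrt{2\omega(r)}-r\big).
$$

**Theorem 3.** *Consider the class of $h$ with $|h(x)-h(y)|\le\omega(|x-y|)$, and suppose that $\tau\ge C$. In every dimension, the guarantees of Theorem 1 can be met with $C\tau^4e^{\tau^2/2}\ln^3(1/\epsilon)$ evaluations. If $d\ge11\tau^4$, sampling or normalizing this class needs at least $ce^{\tau^2/2}$ queries.*

The logarithm of the complexity is therefore $\tau^2/2+O(\ln\tau)$. The main cases are as follows.

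| Class | $\omega(r)$ for $r>0$ | Exponent $\tau^2/2$ |
|---|---|---|
| Bounded oscillation | $B$ | $B$ |
| Lipschitz | $Gr$ | $G^2/8$ |
| Lipschitz plus bounded, $B\le G^2/2$ | $B+Gr$ | $\frac12(G/2+B/G)^2$ |
| Hölder, $0<\alpha\le1$ | $Ar^\alpha$ | $\frac12\big(\frac{2-\alpha}{\alpha}\big)^2\big(\frac{\alpha^2A}{2}\big)^{2/(2-\alpha)}$ |

The lower bound also applies to two classes that are standard in the analysis of nonconvex Langevin algorithms [6, 20]. Here the target is proportional to $e^{-U}$, and the algorithm queries $U$.

**Theorem 4.** *Let $L\ge2m>0$. Consider potentials $U$ with $L$-Lipschitz gradient and $\nabla U(0)=0$.*

*(a) Let $S^2/m\ge C$ and $d\ge S^4/m^2$. Sampling the class defined by*

$$
\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge m|x-y|^2-S|x-y|\quad\text{for all }x,y
$$

*needs at least $c\exp\big((1-m/L)^2S^2/(8m)\big)$ queries.*

*(b) Let $LR^2\ge C$ and $d\ge L^2R^4$. Sampling the class defined by*

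$$
\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge m|x-y|^2\quad\text{whenever }|x-y|\ge R
$$

*needs at least $c\exp\big((1-m/L)^2LR^2/32\big)$ queries.*

For comparison, let $\kappa(r)$ be the infimum of $\langle\nabla U(x)-\nabla U(y),x-y\rangle/r^2$ over $|x-y|=r$. Up to polynomial factors, reflection coupling [6] bounds the Poincaré constant by $\exp\big(\frac14\int_0^\infty r\kappa(r)_-\,dr\big)$, and the proximal sampler [21] has a query cost linear in that constant.

In case (a) the resulting exponent is at most $S^2/(8m)$. Theorem 4 shows that this is exactly optimal as $L/m\to\infty$. In case (b) we have $-r\kappa(r)\le\min\{Lr,(L-m)R-Lr\}$ for $r\le R$, so the exponent is at most $(1-m/L)^2LR^2/16$. No algorithm can improve this exponential factor by more than a square root.

## 4 Discussion

The cost of sampling a Lipschitz tilt is governed by two quantities. One is the time needed to find a region starting from the prior, and the other is the time needed to leave that region against the tilt. A chain that targets the posterior alone can be trapped in a region that the prior finds easily. Mixing in the prior removes these traps. The remaining difficulty comes from regions that are both hard to find and hard to leave, and Theorem 2 shows that every algorithm must pay for them.

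Several questions remain open. We do not know the exact exponent when $d$ is comparable to $G^2$, or the optimal dependence on $\epsilon$. For the class in Theorem 4(b), the leading constant is located only between $1/32$ and $1/16$. In our hard instance for that class, the hidden well becomes visible halfway up the energy barrier. Closing the gap requires deciding whether an algorithm can always exploit such early evidence.

# Appendices

## A Notation and Standard Facts

All functions are Borel. We write $\gamma_1$, $\varphi$ and $\Phi$ for the standard Gaussian measure on $\mathbb R$, its density and its distribution function. For $s\ge0$ let $J(s)=\int_0^s dr/\varphi(r)$. An elementary estimate gives

$$
1+J(s)\le C\,\frac{e^{s^2/2}}{1+s}. \tag{1}
$$

We use the following standard facts (see [22]).

1. *Isoperimetry.* If $\gamma(A)=\Phi(s)$, then the $r$-neighborhood of $A$ has measure at least $\Phi(s+r)$, and the Gaussian perimeter satisfies $\operatorname{Per}(A)\ge\varphi(s)$.
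2. *Coarea formula.* For Lipschitz $u$ and $k\ge0$, $\int k(u)|\nabla u|\,d\gamma=\int k(z)\operatorname{Per}(\{u\le z\})\,dz$.
3. *Poincaré inequality and concentration.* We have $\operatorname{Var}_\gamma(f)\le\int|\nabla f|^2d\gamma$. If $f$ is $\sigma$-Lipschitz with mean zero, then $\int e^{\lambda f}d\gamma\le e^{\lambda^2\sigma^2/2}$.

We prove the upper bounds in Theorems 1 and 3 together, for functions satisfying

$$
|h(x)-h(y)|\le B+G|x-y|. \tag{2}
$$

For such a function, $h_0(x)=\inf_y\{h(y)+G|x-y|\}$ is $G$-Lipschitz and satisfies

$$
h_0\le h\le h_0+B. \tag{3}
$$

If $h\ge0$, then $h_0\ge0$. Passing to a more regular function at bounded distance follows the perturbation arguments of [23, 19].

Call $(t,G,B)$ *admissible* if

$$
\tfrac12\le t\le G\le2t,\qquad 0\le B\le\tfrac12t^2-\tfrac12(G-t)^2 .
$$

For an admissible triple, set

$$
T=\frac{G^2e^{t^2/2}}{1+G-t}.
$$

Since $G-t\le t$, inequality (1) gives

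$$
G^2\big[J(t)+e^B(1+J(G-t))\big]\le CT,\qquad\text{and in particular}\qquad e^B\le CT. \tag{4}
$$

## B Proofs for the Upper Bounds

### B.1 A Weighted Poincaré Inequality

Proposition 1 follows from (1) and the next lemma, applied with $W=e^\psi$, $A=1$ and $t=G/2$.

**Lemma 1.** *Let $\psi\ge0$ be $G$-Lipschitz and let $0\le t\le G$. Suppose that $0\le W\le Ae^\psi$ and $\int W\,d\gamma\le K$. If $g$ is bounded and Lipschitz, with median $m_g$ under $\gamma$, then*

$$
\int(g-m_g)^2W\,d\gamma\le\big[2KJ(t)+4A(1+J(G-t))\big]\int|\nabla g|^2e^\psi\,d\gamma .
$$

For a bounded Lipschitz $u\ge0$, define

$$
u^*(s)=\inf\{z:\gamma(u\le z)\ge\Phi(s)\}.
$$

This function is nondecreasing, and its law under $\gamma_1$ is the law of $u$ under $\gamma$. We need the following form of Ehrhard's principle [16], which we prove after Lemma 1.

**Lemma 2.** *The function $u^*$ is Lipschitz, and for every $\lambda\ge0$,*

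$$
\int\big((u^*)'-\lambda u^*\big)_+^2\,d\gamma_1\le\int\big(|\nabla u|-\lambda u\big)_+^2\,d\gamma .
$$

**Proof of Lemma 1.** It suffices to prove the bound for $f=(g-m_g)_+$ and for $f=(m_g-g)_+$, and to add the results. In either case $f^*(0)=0$. Write $E=\int|\nabla f|^2e^\psi d\gamma$ and $z=f^*(t)$.

Cauchy–Schwarz, Lemma 2 with $\lambda=0$, and $\psi\ge0$ give

$$
z^2=\Big(\int_0^t(f^*)'\,ds\Big)^2\le J(t)\int\big((f^*)'\big)^2d\gamma_1\le J(t)E. \tag{5}
$$

Next let $u=(f-z)_+\,e^{\min\{\psi,n\}/2}$ for an integer $n\ge1$. This function is bounded and Lipschitz. It vanishes on a set of measure at least $\Phi(t)$, so $u^*=0$ on $(-\infty,t]$. The product rule gives

$$
\big(|\nabla u|-\tfrac G2u\big)_+\le|\nabla f|\,e^{\psi/2}\quad\text{almost everywhere}.
$$

Put $F(s)=u^*(s+G)\,e^{-Gs/2-G^2/4}$. Using $\varphi(s+G)=\varphi(s)e^{-Gs-G^2/2}$ and Lemma 2, we obtain

$$
\int F^2d\gamma_1=\int u^2d\gamma,\qquad
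\int(F')_+^2\,d\gamma_1=\int\big((u^*)'-\tfrac G2u^*\big)_+^2d\gamma_1\le E .
$$

The function $F$ vanishes for $s\le-(G-t)$. Let $H(s)=\int_{-\infty}^s(F')_+$, so that $0\le F\le H$. Cauchy–Schwarz gives $H(0)^2\le J(G-t)E$. The Gaussian Poincaré inequality, applied to the odd extension of $H-H(0)$ from $[0,\infty)$, gives

$$
\int_0^\infty(H-H(0))^2d\gamma_1\le E .
$$

Since $H$ is nondecreasing, $\int F^2d\gamma_1\le2(1+J(G-t))E$. Letting $n\to\infty$,

$$
\int(f-z)_+^2e^\psi d\gamma\le2(1+J(G-t))E. \tag{6}
$$

Finally, $f^2W\le2z^2W+2A(f-z)_+^2e^\psi$. Integrate this inequality and apply (5) and (6). ∎

**Proof of Lemma 2.** The set $\{u\le u^*(s)\}$ has measure at least $\Phi(s)$. Its $r$-neighborhood therefore has measure at least $\Phi(s+r)$, which gives $u^*(s+r)\le u^*(s)+r\operatorname{Lip}(u)$.

If $z=u^*(s)$ for exactly one $s$, and $u^*$ is differentiable at $s$, put $k(z)=((u^*)'(s)-\lambda z)_+$. Otherwise put $k(z)=0$. Then $k$ is bounded. Moreover $k(u^*)=((u^*)'-\lambda u^*)_+$ almost everywhere, because both sides vanish inside any interval on which $u^*$ is constant.

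Whenever $k(u^*(s))>0$, we have $\gamma(u\le u^*(s))=\Phi(s)$. The coarea formula, isoperimetry and the substitution $z=u^*(s)$ now give

$$
\int k(u)|\nabla u|\,d\gamma\ge\int k(u^*)\,(u^*)'\,d\gamma_1 .
$$

We have $a_+^2\ge2ka-k^2$ for all real $a$ and all $k\ge0$. Since $u$ and $u^*$ have the same law,

$$
\int(|\nabla u|-\lambda u)_+^2d\gamma\ge\int\Big[2k(u^*)\big((u^*)'-\lambda u^*\big)-k(u^*)^2\Big]d\gamma_1=\int\big((u^*)'-\lambda u^*\big)_+^2d\gamma_1 .
$$

∎

### B.2 Convergence Rate of the pCN Chain

**Lemma 3.** *Let $(t,G,B)$ be admissible, and let $\psi\ge0$ satisfy (2). Suppose that $K=\int e^\psi d\gamma\le9$, and let $0<\delta\le1/4$. For a sufficiently large $C$, set*

$$
\sigma^{-2}=C\big(B+\ln(1/\delta)\big),\qquad\rho=1-\sigma^2/G^2,\qquad n=\lceil C\sigma^{-2}T\ln(1/\delta)\rceil .
$$

*Then the point returned by Algorithm 1 is within $\delta$ of $\nu=e^\psi\gamma/K$ in total variation.*

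**Proof.** We may assume that $\sigma\le1/2$, so that $0\le\rho<1$. We establish a weak Poincaré inequality for the chain, in the sense used in [24].

Let $Y\sim\gamma$. Given $Y=y$, let $X$ and $X'$ be independent with law $\gamma_y=\mathcal N(\sqrt\rho\,y,(1-\rho)I)$. Then $X\sim\gamma$, and $X'$ is distributed as the pCN proposal from $X$. The kernel $P$ of Algorithm 1 is reversible for $\nu$, and it is positive semidefinite because it is lazy. Its Dirichlet form is

$$
\mathcal E(f)=\langle f,(I-P)f\rangle_\nu=\frac1{4K}\,\mathbb E\Big[(f(X)-f(X'))^2e^{\min\{\psi(X),\psi(X')\}}\Big].
$$

*Step 1: Smoothing a test function.* Let $\psi_0\ge0$ be the Lipschitz minorant of $\psi$ from (3). The function $\bar\psi(y)=\int\psi_0\,d\gamma_y$ is nonnegative, smooth and $G$-Lipschitz. By Jensen's inequality, $\int e^{\bar\psi}d\gamma\le K$. Put

$$
\Delta=\psi_0(X)-\bar\psi(Y),\qquad w=w(X,Y)=\frac1{1+e^{-\Delta}}\le\min\{1,e^\Delta\}.
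$$

Write $\mathbb E_y$ for expectation given $Y=y$. Under this conditioning, $\Delta$ is a centered $\sigma$-Lipschitz function of a standard Gaussian vector. Fact 3, together with a Chernoff bound at $\lambda=\sigma^{-2}$, gives

$$
\mathbb E_y|\Delta|\le\sigma,\qquad\mathbb E_ye^\Delta\le2,\qquad\mathbb E_y[e^\Delta;\Delta>1]\le e^{1-1/(2\sigma^2)}. \tag{7}
$$

Since $\ln w\ge-\ln2-|\Delta|$, Jensen's inequality gives $a(y):=\mathbb E_yw\ge1/4$. For a bounded function $f$, define

$$
g(y)=\frac{\mathbb E_y[wf(X)]}{a(y)},\qquad V(y)=\mathbb E_y\big[w\,(f(X)-g(y))^2\big].
$$

Let $w'=w(X',Y)$. Then $e^{\min\{\psi(X),\psi(X')\}}\ge e^{\bar\psi(Y)}ww'$, and $\mathbb E_y[(f(X)-f(X'))^2ww']=2a(y)V(y)$. Therefore

$$
\int Ve^{\bar\psi}d\gamma\le8K\,\mathcal E(f). \tag{8}
$$

Let $q_y(x)$ be $w(x,y)$ times the density of $\gamma_y$, and write $X=\sqrt\rho\,y+\sqrt{1-\rho}\,\xi$. The derivative in $y$ along a unit vector $\theta$ satisfies

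$$
|\partial_\theta\ln q_y(X)|\le G+\frac G\sigma|\langle\theta,\xi\rangle|.
$$

Differentiating under the integral gives $\partial_\theta g=a^{-1}\mathbb E_y[w(f(X)-g)\,\partial_\theta\ln q_y(X)]$. By Cauchy–Schwarz,

$$
|\nabla g|^2\le64\,G^2\sigma^{-2}\,V. \tag{9}
$$

In particular, $g$ is bounded and Lipschitz.

*Step 2: The weak Poincaré inequality.* Let $W(y)=\mathbb E_ye^{\psi(X)}$. Then $\int W\,d\gamma=K$, and $W\le2e^Be^{\bar\psi}$ by (3) and (7). We have

$$
K\operatorname{Var}_\nu(f)\le2\int(g-m_g)^2W\,d\gamma+2\,\mathbb E\big[(f(X)-g(Y))^2e^{\psi(X)}\big].
$$

Apply Lemma 1 with $\bar\psi$ in place of $\psi$. By (4), (9) and (8), the first term is at most $C\sigma^{-2}T\mathcal E(f)$.

We split the second term according to the value of $\Delta$. On $\{\Delta\le1\}$ we have $e^{\psi(X)}\le(1+e)e^Be^{\bar\psi(Y)}w$. By (8) and (4), this event contributes at most $CT\mathcal E(f)$. On $\{\Delta>1\}$ we use $|f(X)-g(Y)|\le\operatorname{osc}(f)$, the bound $e^{\psi(X)}\le e^{B+\bar\psi(Y)+\Delta}$, and (7). Altogether,

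$$
\operatorname{Var}_\nu(f)\le C_1\sigma^{-2}T\,\mathcal E(f)+2e^{B+1-1/(2\sigma^2)}\operatorname{osc}(f)^2 \tag{10}
$$

for an absolute constant $C_1$.

*Step 3: Convergence.* The density of the $j$th iterate with respect to $\nu$ is $f_j=P^jf_0$, where $f_0=Ke^{-\psi}$. Hence $0\le f_j\le9$ for every $j$. Since $P$ is positive semidefinite,

$$
\operatorname{Var}_\nu(f_j)-\operatorname{Var}_\nu(f_{j+1})=\langle f_j,(I-P^2)f_j\rangle_\nu\ge\mathcal E(f_j).
$$

Substituting (10) and iterating,

$$
\operatorname{Var}_\nu(f_n)\le81\,e^{-n\sigma^2/(C_1T)}+162\,e^{B+1-1/(2\sigma^2)}\le\delta^2 .
$$

The total variation distance is at most $\operatorname{Var}_\nu(f_n)^{1/2}$. ∎

### B.3 Proof of the Upper Bounds in Theorems 1 and 3

**Lemma 4.** *Let $h$ satisfy (2) for an admissible triple with $t\ge1$. Then Algorithm 2 meets the accuracy guarantees of Theorem 1 with at most $C(1+B)T\ln^3(1/\epsilon)$ evaluations.*

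**Proof.** *Centering.* Let $\bar h=\int h\,d\gamma$. By (3) and Chebyshev's inequality, a draw from $\gamma$ satisfies $|h-\bar h|\le B+2G$ with probability at least $3/4$. In line 1 we use $\lceil C\ln(1/\epsilon)\rceil$ draws. Except with probability $\epsilon/4$, the centered function then has $|\bar h|\le B+2G$. Centering does not change $\pi_h$, and it changes $Z_h$ by a known factor.

Let $z(\beta)=\ln\int e^{\beta h}d\gamma$. This function is convex, with $z(0)=0$ and $z'(0)=\bar h$. By (3) and Fact 3, $z(2)\le2\bar h+2B+2G^2$. For $0\le\beta\le1$ it follows that

$$
\bar h\le z'(\beta)\le z(2)-z(1)\le\bar h+2B+2G^2 .
$$

Set $M=\lceil3B+2G+2G^2\rceil\le15t^2$. Then $z$ changes by at most $1$ between consecutive stages.

*Accuracy of the stages.* We show by induction that $|\hat z-z(\beta)|\le1/2$ after stage $\beta$, unless a failure event occurs. This holds for $\beta=0$.

On entering stage $\beta$ we have $|\hat z-z(\beta)|\le2$, so $K=1+e^{z(\beta)-\hat z}\le9$. Put $\beta'=\max\{\beta,1/2\}$. The map $s\mapsto\ln(1+e^s)$ is $1$-Lipschitz, so $\psi$ satisfies (2) for the admissible triple $(\sqrt{\beta'}t,\sqrt{\beta'}G,\beta'B)$. We run Algorithm 1 with the parameters that Lemma 3 gives for this triple and $\delta=1/100$.

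An exact draw from $\nu$ is marked with a probability $p$ satisfying $\ln\frac p{1-p}=z(\beta)-\hat z$. In particular $p\in[0.11,0.89]$. At the stage $\beta=1-i/M$, set $\delta_i=\epsilon/(10(i+1)^2)$ and use $\lceil C\ln(1/\delta_i)\rceil$ independent runs. Hoeffding's inequality gives $|\hat p-p|\le0.02$, except with probability $\delta_i$. The log-odds function is $13$-Lipschitz on $[0.09,0.91]$, so the updated $\hat z$ has error below $1/2$.

This completes the induction, and $\sum_i\delta_i\le\epsilon/4$. At the end, $e^{\hat z}$ is within a factor $e^{1/2}<2$ of $Z_h$.

*Cost of the stages.* At the stage $\beta=1-i/M$, the quantity $T$ is replaced by a value of at most

$$
Te^{-(1-\beta')t^2/2}\le Te^{-(1-\beta)t^2/4}\le Te^{-i/60}.
$$

The total cost of line 2 is therefore at most

$$
C(1+B)T\sum_{i\ge0}e^{-i/60}\ln(1/\delta_i)\le C(1+B)T\ln(1/\epsilon).
$$

*The output.* In line 3 we use $\lceil10\ln(1/\epsilon)\rceil$ runs, each with $\delta=\epsilon^2/100$. They cost at most $C(1+B)T\ln^3(1/\epsilon)$ evaluations. Replacing them by exact draws from $\nu$ changes the output law by at most $\epsilon/4$. An exact draw is marked with probability at least $1/3$, and given the mark it has law $\pi_h$. The probability that none is marked is at most $\epsilon/4$. The four errors sum to at most $\epsilon$. ∎

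**Proof of Theorem 1.** The triple $(G/2,G,0)$ is admissible, and it has $T\le2Ge^{G^2/8}$. Apply Lemma 4. ∎

**Proof of the upper bound in Theorem 3.** By the definition of $\tau$, we have $\omega(r)\le(\tau+r)^2/2$ for $r>0$. The left side is concave and the right side is convex, so an affine function separates them:

$$
\omega(r)\le B+Gr\le\tfrac12(\tau+r)^2\qquad(r>0).
$$

Letting $r\to0$ gives $0\le B\le\tau^2/2$. If $G<\tau$, increase $G$ to $\tau$, which preserves both inequalities. Taking $r=G-\tau$ gives $B\le\tau^2/2-(G-\tau)^2/2$, and hence $G\le2\tau$. So $(\tau,G,B)$ is admissible, and $(1+B)T\le C\tau^4e^{\tau^2/2}$. Apply Lemma 4. ∎

## C Proofs for the Lower Bounds

### C.1 The Hidden Ball

Let $t\ge1$ and $d\ge20t^2$. For a unit vector $v$, put

$$
D=d/t,\qquad r_0=\sqrt{D^2-d},\qquad\ell_v(x)=r_0-|x-Dv|.
$$

The function $\ell_v$ is concave and $1$-Lipschitz, and $\{\ell_v\ge0\}$ is a closed ball that does not contain the origin. A *profile* is a nondecreasing function $\chi$ on $(-\infty,r_0]$ that vanishes on $(-\infty,0]$. Given a profile, we write $h_v=\chi\circ\ell_v$.

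**Lemma 5.** *Let $\eta=11t^3/d$, and suppose that*

$$
\int_{t+\eta}^{10t}e^{\chi(s-t-\eta)}\varphi(s)\,ds\ge10. \tag{11}
$$

*If an algorithm samples or normalizes the family consisting of $0$ and all the $h_v$ with at most $N$ queries, then $N+1\ge\frac14te^{t^2/2}$.*

**Proof.** We first show that a fixed point is unlikely to lie in the ball. If $\ell_v(x)\ge0$, then $x\ne0$ and

$$
\langle v,x\rangle\ge\frac{t(|x|^2+d)}{2d}\ge\frac{t|x|}{\sqrt d}.
$$

For $v$ uniform on the sphere, the density of $\sqrt d\,v_1$ at $s$ is at most $(1-s^2/d)_+^{(d-3)/2}\le e^{-(1-3/d)s^2/2}$. Integrating over $s\ge t$ shows that, for every $x$,

$$
\mathbb P_v(\ell_v(x)\ge0)\le p:=2e^{-t^2/2}/t. \tag{12}
$$

We next show that the ball carries most of the posterior mass. Write $x=sv+x_\perp$, and suppose that $0\le s\le10t$ and $|x_\perp|^2\le d$. Since $s\le D/2$,

$$
|x-Dv|\le D-s+\frac d{2(D-s)}\le D-s+\frac t2+\frac{st^2}d .
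$$

The inequality $\sqrt{1-z}\ge1-z/2-z^2/2$ on $[0,1]$ gives $r_0\ge D-t/2-t^3/(2d)$. Hence $\ell_v(x)\ge s-t-\eta$.

Under $\gamma$, the event $|x_\perp|^2\le d$ is independent of $s$. It has probability at least $1/2$, because the median of a chi-squared law is below its mean. By (11), the integral of $e^{h_v}$ over the ball is at least $5$. Outside the ball $h_v=0$, so

$$
Z_{h_v}\ge5,\qquad\pi_{h_v}(\ell_v\ge0)\ge5/6 .
$$

Now draw $v$ uniformly, and run the algorithm on $0$ and on $h_v$ with the same random seed. The run on $0$ is independent of $v$. The two runs agree unless a query of the run on $0$ lies in the ball, and by (12) this has probability at most $Np$.

For a sampler, it follows that the output on $h_v$ lies in the ball with probability at most $(N+1)p$. Correctness then requires $(N+1)p\ge5/6-1/4>1/2$.

A correct estimate of the normalizing constant is at most $2$ on the input $0$ and at least $5/2$ on the input $h_v$, each with probability at least $3/4$. This requires $Np\ge1/2$. ∎

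### C.2 Proof of Theorem 2

We prove a slightly more general statement, which will also give Theorem 4.

**Lemma 6.** *Let $G\ge C$, $d\ge20G^2$ and $0\le b\le G/4$. Put*

$$
\eta_0=\frac{11G^3}{8d},\qquad t=\frac G2-b-\frac4G-\eta_0 .
$$

*Suppose that the profile satisfies $\chi(s)\ge G(s-b)$ for $0\le s\le G+1$. Then sampling or normalizing the family in Lemma 5 needs at least*

$$
cG\exp\Big(\tfrac12(G/2-b)^2-G^4/d\Big)
$$

*queries.*

**Proof.** We have $G/6\le t\le G/2$ and $\eta\le\eta_0$. Also $[G,G+1]\subset[t+\eta,10t]$. For $s\in[G,G+1]$,

$$
\chi(s-t-\eta)\ge G(s-t-\eta_0-b)=Gs-G^2/2+4 .
$$

The integral in (11) is therefore at least $e^4\int_0^1\varphi>10$. Finally, $t^2/2\ge\frac12(G/2-b)^2-2-G^4/d$. Apply Lemma 5. ∎

Theorem 2 is the case $b=0$ and $\chi(s)=Gs_+$, for which every $h_v$ is $G$-Lipschitz. ∎

### C.3 Proof of the Lower Bound in Theorem 3

Take $\chi(s)=\omega(s_+)$. A concave modulus is subadditive, so every $h_v$ belongs to the class.

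Put $\tau'=\tau-1/\tau$, and choose $r>0$ with $\omega(r)\ge(\tau'+r)^2/2$. Concavity gives

$$
\tfrac12(\tau+r/2)^2\ge\omega(r/2)\ge\tfrac12\omega(r)\ge r^2/4,
$$

so $r\le5\tau$.

Let $\delta=\tau^{-1}\ln(100\tau)$ and $t=\tau'-\delta-2/\tau$. Since $d\ge11\tau^4$, we have $\eta\le1/\tau$. Consider the interval of length $1/\tau$ that starts at $t+\eta+r$. For large $\tau$ it lies in $[t+\eta,10t]$. On this interval, $\chi(s-t-\eta)\ge\omega(r)$ and $s\le\tau'+r-\delta$. For large $\tau$, the integral in (11) is therefore at least

$$
\frac1{\tau\sqrt{2\pi}}\exp\Big(\frac{(\tau'+r)^2-(\tau'+r-\delta)^2}2\Big)\ge\frac{e^{\tau'\delta-\delta^2/2}}{\tau\sqrt{2\pi}}\ge\frac{100}{e\sqrt{2\pi}}>10 .
$$

Also $t^2/2\ge\tau^2/2-\ln(100\tau)-3$, so $te^{t^2/2}\ge ce^{\tau^2/2}$. Apply Lemma 5. ∎

### C.4 Proof of Theorem 4

Let $G\ge C$, $d\ge G^4$ and $\Lambda\ge2$. Take $t$ from Lemma 6 with $b=G/(2\Lambda)$, and define the profile by $\chi(0)=0$ and

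$$
\chi'(s)=\min\{\Lambda s_+,\ G,\ (r_0-s)/G^2\}.
$$

We have $r_0\ge G^3+G+1$, so the third term is inactive for $s\le G+1$. Thus $\chi(s)\ge G(s-b)$ on $[0,G+1]$. By Lemma 6, sampling the targets with potentials $|x|^2/2$ and $U_v(x)=|x|^2/2-h_v(x)$ needs at least

$$
c\exp\big((1-1/\Lambda)^2G^2/8\big) \tag{13}
$$

queries. We now check the smoothness and convexity of $U_v$.

The function $h_v$ is radial about $Dv$, has a Lipschitz gradient, and vanishes near the origin. Almost everywhere, $\nabla^2U_v$ has the radial eigenvalue $1-\chi''(\ell_v)$ and the tangential eigenvalue $1+\chi'(\ell_v)/(r_0-\ell_v)$. Therefore

$$
(1-\Lambda)I\preceq\nabla^2U_v\preceq(1+G^{-2})I. \tag{14}
$$

Along a line traversed at unit speed, the derivative of $h_v$ is $\chi'(\ell_v)\ell_v'$. Here $0\le\chi'\le G$, and $\ell_v'$ is nonincreasing with values in $[-1,1]$. The derivative thus lies in $[0,G]$ on an initial part of the line and in $[-G,0]$ on the remainder. From an earlier point to a later one, it can increase by at most $G$. Hence

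$$
\langle\nabla U_v(x)-\nabla U_v(y),x-y\rangle\ge|x-y|^2-G|x-y|. \tag{15}
$$

The potential $|x|^2/2$ also satisfies (14) and (15). Rescaling the argument of the potentials does not change the query complexity.

*Part (a).* Take $G=S/\sqrt m$ and $\Lambda=L/m$. By (14) and (15), the potentials $U_v(\sqrt m\,x)$ belong to the class, and (13) is the stated bound.

*Part (b).* Let $G_1=(L-m)R/\sqrt L$, so that $G_1\le\sqrt L\,R\le2G_1$. Take

$$
G=G_1-3/G_1,\qquad\Lambda=2,\qquad\lambda=L/(1+G^{-2}).
$$

By (14), $U_v(\sqrt\lambda\,x)$ has an $L$-Lipschitz gradient. By (15), it satisfies the required inequality at all distances of at least $R$, provided that $G\le(\lambda-m)R/\sqrt\lambda$. This holds for large $G_1$, since

$$
\frac{(\lambda-m)R}{\sqrt\lambda}\ge G_1-\frac{\sqrt L\,R}{G^2}\ge G_1-\frac{2G_1}{G^2}\ge G .
$$

Finally $G^2\ge G_1^2-6$, so (13) is at least $c\exp(G_1^2/32)$, which is the stated bound. ∎
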